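\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{Stability Analysis of Multi-Band Cooperative Cognitive Radio over All Protocols: An Exact Relaying Threshold and a Transcendental Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A secondary user shares $M$ orthogonal bands with $M$ primary users. It may merge idle bands to send its own packets, and it may admit undelivered primary packets for relaying. We study its maximum stable throughput over all causal protocols, assuming Bernoulli arrivals, independent erasures, perfect sensing, and primary queues that are stable without help. With one band, relaying pays exactly when the relay link is better than the direct link. We find the exact condition for every $M$ and every monotone merging rule. For supermodular merging rules and sufficiently weak relay links, it is optimal to admit a packet only when it is the last one in the primary network, and a finite linear program gives the throughput. Already for two bands, this throughput can be a transcendental expression in complete elliptic integrals, and the stability region can fail to be semialgebraic. When the success probability is a Lipschitz function of the merged bandwidth and a fixed spectrum is divided into $M$ equal bands, we determine the throughput within $O(M^{-1/2})$ for all link qualities. Constant admission probabilities can lose an unbounded factor.
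\end{abstract}

\section{Introduction}
A cognitive radio that relays primary packets empties the primary queues sooner, but must spend idle slots on forwarding. The stability region records the outcome of this exchange, and it has been studied for many cooperative protocols \cite{simeone,sadek,fanous,krikidis,source}.

In \cite{simeone} and \cite{sadek}, a cognitive node forwards undelivered packets during idle slots. In \cite{fanous}, Fanous and Ephremides show that a single secondary relay benefits when its link to the primary destination is better than the direct link. The authors of \cite{neely} optimize cooperation with one primary user under a power constraint. In a related model, Chatzidiamantis \emph{et al.} \cite{chatz} prove that stationary randomized policies based on sensing attain the whole throughput region, which is described by linear constraints. They also consider one primary user. Two primary users on a multiple access channel are treated in \cite{krikidis}, and band merging without relaying in \cite{merge}. General networks with uncontrollable nodes are formulated in \cite{liang}. In \cite{source}, El Shafie, Khattab and Poor combine band merging with relaying for two primary users. They admit packets with constant probabilities and express the resulting region as a nonconvex program.

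In this work, we study the network of \cite{source} with any number of primary users and with no restriction to a particular protocol. With several bands, admission decisions affect which bands are idle \emph{together}. The primary queues are then dependent, and flow balance no longer determines the throughput. We assume throughout that each primary queue is stable without help, and obtain the following results.
\begin{itemize}
\item Theorem~\ref{th:threshold} gives a necessary and sufficient condition for relaying to increase the secondary throughput. It holds for every $M$ and every monotone merging rule.
\item Theorem~\ref{th:last} gives the exact throughput for supermodular merging rules when the relay links are sufficiently weak. It also covers some submodular rules, under a condition that can be checked from a linear program.
\item Theorem~\ref{th:two} and Corollary~\ref{cor:trans} give a closed form for two symmetric bands in an explicit parameter range. They show that no finite algebraic program describes the stability region in general, in contrast with the single-band result of \cite{chatz}.
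\item Theorem~\ref{th:many} treats success probabilities that are Lipschitz in the bandwidth. It gives the throughput for all link qualities, with an error that vanishes as the bands become narrow.
\end{itemize}
We do not obtain an exact formula for every parameter value when $M$ is small.

Our main tool is an identity for the effect of one admission on the joint law of the idle bands. It is an instance of the perturbation formula for Markov chains \cite{schweitzer}. We combine it with standard facts on supermodularity \cite{topkis}. The time sharing in Theorem~\ref{th:many} is related to the vanishing duality gap of multicarrier systems \cite{yu}. Special functions are known to arise in the stationary laws of coupled queues under a fixed policy \cite{fayolle}. Here they arise in the optimum over all protocols.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:analysis} contains the analysis. Section~\ref{sec:num} evaluates the formulas, and Section~\ref{sec:conc} concludes.

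\section{System Model}\label{sec:model}
Let $[M]=\{1,\dots,M\}$. Primary user $m$ owns band $m$, of width $W_m$, and has an infinite queue. Its length at the end of slot $t$ is $Z_m(t)$, with $Z(0)=0$. The secondary user has one relaying queue per band. Slot $t$ proceeds as follows.
\begin{enumerate}
\item Primary queue $m$ receives a packet with probability $\lambda_m$. The bands whose queues are now empty form the \emph{idle set} $I(t)$, which is sensed without error.
\item The secondary user chooses $A(t)\subseteq I(t)$ and sends one of its own packets over the merged bands $A(t)$. This succeeds with probability $f(A(t))$. On each band $m\in I(t)\setminus A(t)$ it may send a packet from relaying queue $m$, which succeeds with probability $s_m$.
\item Each busy primary user sends its head packet. Its destination decodes with probability $p_m$, and the secondary user decodes with probability $h_m$. Feedback is public. If only the secondary user decodes, the packet is \emph{offered}. The secondary user may then \emph{admit} it, which moves it to relaying queue $m$.
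\end{enumerate}
Arrivals and channel outcomes are independent across users, links and slots. We assume $0<\lambda_m<p_m<1$ and $h_m,s_m\in(0,1]$, and we put $q_m=p_m+(1-p_m)h_m$.

The \emph{merging rule} $f:2^{[M]}\to[0,1]$ is nondecreasing, with $f(\emptyset)=0$. The network of \cite{source} has $M=2$ and
\begin{equation}\label{eq:ray}
f(A)=F(W(A)),\qquad F(w)=e^{-(2^{R/w}-1)/\Gamma},
\end{equation}
where $W(A)=\sum_{m\in A}W_m$, $R$ is the bit rate and $\Gamma$ is the mean signal-to-noise ratio.

For a set function $\varphi$ and $m\notin I$, write $\Delta_m\varphi(I)=\varphi(I\cup\{m\})-\varphi(I)$. The function is \emph{supermodular} if every $\Delta_m\varphi$ is nondecreasing, and \emph{submodular} if every $\Delta_m\varphi$ is nonincreasing. For $M=2$, every function is one or the other.

A \emph{protocol} makes its decisions causally. It may randomize, and it may know all past events and all backlogs. A \emph{sensing protocol} sees the primary network only through idle sets, feedback and offers. A \emph{static protocol}, as in \cite{source}, admits each packet offered on band $m$ independently with a constant probability $\alpha_m$.

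\section{Stability Analysis and Problem Formulation}\label{sec:analysis}
As in \cite{chatz}, a queue $Q$ is stable if $\E Q(t)/t\to0$. A protocol is admissible if all primary and relaying queues are stable. The maximum stable throughput $T^*$ is the supremum, over admissible protocols, of
\[
\liminf_{n\to\infty}\frac1n\sum_{t=1}^n\E f(A(t)).
\]
The stability region is $\{(\lambda_{\rm s},\lambda):0\le\lambda_{\rm s}\le T^*(\lambda)\}$, where $\lambda_{\rm s}$ is the secondary arrival rate.

Given a protocol, we pass to a subsequence of horizons along which the expected time averages converge. We denote the limiting law of $I(t)$ by $\nu$, the probability of a set $I$ by $\nu\{I\}$, and the mean of $\varphi$ by $\nu(\varphi)$. Let $x_m$ be the idle fraction of band $m$ and $r_m$ its admission rate.

\subsection{Primary User Operation}
We use two reference systems. System $0$ admits nothing, and system $1$ admits every offered packet. When system $i$ is the reference, we write
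\[
(\mu_m,\sigma)=\begin{cases}(p_m,+1),&i=0,\\ (q_m,-1),&i=1.\end{cases}
\]
In system $i$, the backlogs $Z_{i,m}$ are independent birth--death chains with up and down probabilities
\[
u_m=\lambda_m(1-\mu_m),\qquad d_m=\mu_m(1-\lambda_m).
\]
Their stationary laws are geometric with ratio $u_m/d_m<1$. The idle set $I_i(t)$ has a product stationary law $\nu_i$, with marginals $\pi_{i,m}=1-\lambda_m/\mu_m$.

Drive both systems and the protocol by the same arrivals and channel outcomes. Induction on $t$ gives
\begin{equation}\label{eq:sand}
Z_1(t)\le Z(t)\le Z_0(t),\qquad I_0(t)\subseteq I(t)\subseteq I_1(t).
\end{equation}
The primary backlogs therefore have bounded means under every protocol. Flow balance, $\lambda_m=p_m(1-x_m)+r_m$, gives
\begin{equation}\label{eq:flow}
r_m=p_m(x_m-\pi_{0,m}).
\end{equation}

Let $e_m$ be the $m$th unit vector. Start system $i$ from $z+e_m$, where $z\in\mathbb{Z}_+^M$, and let $\tau$ be the first slot at whose end queue $m$ is empty. Band $m$ is busy in that slot. Define
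\begin{equation}\label{eq:beta}
\beta^i_m(z;\varphi)=\E\,\Delta_m\varphi(I_i(\tau)).
\end{equation}

A \emph{deviation} from system $0$ is an admission. A deviation from system $1$ is the refusal of an offered packet. In each slot, first compute the backlogs that the reference rule would produce, and then apply the deviations one at a time. A deviation on band $m$ moves the state between $z+e_m$ and $z$ for some $z$. We call $(m,z)$ its type.

\begin{lemma}\label{lem:id}
For every protocol, every set function $\varphi$ and $i\in\{0,1\}$,
\[
\sum_{t=1}^n\E\varphi(I(t))=n\nu_i(\varphi)+\sigma\,\E\sum\frac{\beta^i_m(z;\varphi)}{\mu_m}+O(1).
\]
The last sum is over the deviations in slots $1,\dots,n$, and $(m,z)$ is the type of the deviation.
\end{lemma}
\begin{proof}
Couple two copies of system $i$, started from $z$ and $z+e_m$. They differ by $e_m$ until slot $\tau$ and agree afterwards. Let $D_t$ be the event that their idle sets differ in slot $t$. On $D_t$, the upper copy has exactly one packet in queue $m$. Thus $\tau=t$ if and only if $D_t$ occurs and this packet is served. The service has probability $\mu_m$, independently of $D_t$ and of the idle sets. Hence $\sum_t\Pr(D_t)=1/\mu_m$, and
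\begin{equation}\label{eq:diff}
\sum_{t\ge1}\big[\E_z\varphi(I_i(t))-\E_{z+e_m}\varphi(I_i(t))\big]=\frac{\beta^i_m(z;\varphi)}{\mu_m}.
\end{equation}
This series converges absolutely, with a bound uniform in $z$. The stationary backlog has finite mean, so comparison with a stationary start shows that
\[
V(z)=\sum_{t\ge1}\big[\E_z\varphi(I_i(t))-\nu_i(\varphi)\big]
\]
converges and is $O(1+|z|)$. It satisfies
\[
V(z)=\E_z\big[\varphi(I_i(1))-\nu_i(\varphi)+V(Z_i(1))\big].
\]
Under the protocol, a slot before its deviations are applied is a slot of system $i$. By \eqref{eq:diff}, a deviation of type $(m,z)$ adds $\sigma\beta^i_m(z;\varphi)/\mu_m$ to $V$. Now telescope $\E V(Z(t))$, which is bounded by \eqref{eq:sand}.
\end{proof}

Let $y_m$ be the rate of deviations on band $m$. Taking $\varphi=\ind\{m\in I\}$ gives
\begin{equation}\label{eq:eps}
x_m=\pi_{i,m}+\sigma\epsilon_m,\qquad \epsilon_m:=y_m/\mu_m\ge0.
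\end{equation}

\begin{lemma}\label{lem:mono}
If $\varphi$ is supermodular, then $\beta^i_m(z;\varphi)\le\beta^i_m(0;\varphi)$ for all $z$. If $\varphi$ is submodular, the reverse inequality holds.
\end{lemma}
\begin{proof}
The time $\tau$ is independent of the other bands. Given $\tau=t+1$, each band $j\ne m$ is idle in slot $\tau$ independently, with probability
\[
(1-\lambda_j)\Pr\{Z_{i,j}(t)=0\mid Z_{i,j}(0)=z_j\}.
\]
By monotone coupling this is at most $(1-\lambda_j)w_{j,t}$, where $w_{j,t}$ is the conditional probability for $z_j=0$. The same coupling shows that $w_{j,t}$ is nonincreasing in $t$, and that $\tau$ is stochastically smallest for $z_m=0$. Hence $I_i(\tau)$ is stochastically largest for $z=0$. Monotonicity of $\Delta_m\varphi$ finishes the proof.
\end{proof}

The coefficients at $z=0$ are explicit. Drop the band index. Let $k_t$ be the probability that the chain started at $1$ is at $1$ at time $t$ without having visited $0$. Counting paths gives
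\begin{equation}\label{eq:k}
k_t=\sum_{n}\binom{t}{2n}C_n(ud)^n(1-u-d)^{t-2n},
\end{equation}
where $C_n$ is the $n$th Catalan number. The coupling in Lemma~\ref{lem:id} shows that $k_t=w_t-\Pr\{Z(t)=0\mid Z(0)=1\}$. Conditioning on the last step and on the first step, respectively, gives
\begin{equation}\label{eq:w}
\Pr\{\tau=t+1\}=dk_t,\qquad w_{t+1}=w_t-uk_t.
\end{equation}
Here $w_0=1$ and $w_t\to1-u/d$.

\subsection{Secondary User Operation}
Let $\Phi(\nu,r)$ be the value of the following linear program in the frequencies $\xi_{I,A}\ge0$, $A\subseteq I$:
\begin{equation}\label{eq:Phi}
\begin{split}
\max\ &\sum_{I,A}\xi_{I,A}f(A)\\
\text{s.t. }&\sum_A\xi_{I,A}=\nu\{I\},\quad
s_m\!\!\sum_{I,A:\,m\in I\setminus A}\!\!\xi_{I,A}\ge r_m .
\end{split}
\end{equation}
The value is $-\infty$ if the program is infeasible. By duality,
\begin{equation}\label{eq:dual}
\Phi(\nu,r)=\inf_{\theta\ge0}\Big\{\nu(G_\theta)-\sum_m\frac{\theta_mr_m}{s_m}\Big\},
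\end{equation}
where
\[
G_\theta(I)=\max_{A\subseteq I}\Big[f(A)+\sum_{m\in I\setminus A}\theta_m\Big].
\]

The frequencies of any admissible protocol are feasible in \eqref{eq:Phi}, so its throughput is at most $\Phi(\nu,r)$.

Conversely, suppose that an admission rule has finite memory, is time invariant, and ignores the secondary transmissions. The rules of this kind used below make the primary network a Markov chain, which is ergodic by \eqref{eq:sand}. Draw $A(t)$ from an optimal solution of \eqref{eq:Phi}, conditionally on $I(t)$. Each relaying queue then has ergodic input and service, and its input rate is at most its service rate. It is therefore stable, and the throughput is $\Phi(\nu,r)$.

This already settles the case of strong relay links.

\begin{proposition}\label{prop:strong}
If $s_m\ge p_m$ for all $m$, then admitting every offered packet is optimal among all protocols.
\end{proposition}
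\begin{proof}
We have $\Delta_mG_\theta\ge\theta_m\ge\theta_mp_m/s_m$. Hence $G_\theta(I)-\sum_{m\in I}\theta_mp_m/s_m$ is nondecreasing in $I$. By \eqref{eq:sand} and \eqref{eq:flow}, system $1$ maximizes the expression in braces in \eqref{eq:dual}, for every $\theta$.
\end{proof}

\subsection{The Relaying Threshold}
Without cooperation, the best throughput is $T_0=\nu_0(f)$. Put
\[
\delta_m=\min_{I\not\ni m}\Delta_mf(I),\qquad \beta^*_m=\sup_z\beta^0_m(z;f).
\]

\begin{theorem}\label{th:threshold}
For every $M$ and every merging rule, $T^*>T_0$ if and only if
\begin{equation}\label{eq:thr}
s_m\beta^*_m>p_m\delta_m\quad\text{for some }m.
\end{equation}
If $f$ is supermodular, then $\delta_m=f(\{m\})$ and $\beta^*_m=\beta^0_m(0;f)$. If $f$ is submodular, then $\delta_m=f([M])-f([M]\setminus\{m\})$ and $\beta^*_m=f(\{m\})$. In these two cases, a sensing protocol exceeds $T_0$ whenever \eqref{eq:thr} holds.
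\end{theorem}
\begin{proof}
Suppose that \eqref{eq:thr} fails. For $\theta=\delta$ we have $G_\theta=f$. By \eqref{eq:dual} and Lemma~\ref{lem:id}, every admissible protocol has throughput at most
\[
T_0+\sum_mr_m\Big(\frac{\beta^*_m}{p_m}-\frac{\delta_m}{s_m}\Big)\le T_0.
\]

Now suppose that \eqref{eq:thr} holds. Choose $m$ and $z$ such that $\bar\beta=\beta^0_m(z;f)$ exceeds $p_m\delta_m/s_m$. Admit a packet only on band $m$, only when this leads to state $z$, and then with a small probability $\gamma>0$. Then $0<r_m\le\gamma$, and Lemma~\ref{lem:id} gives $\nu(f)=T_0+r_m\bar\beta/p_m$.

Choose $I^*\ni m$ with $\Delta_mf(I^*\setminus\{m\})=\delta_m$. By Lemma~\ref{lem:id}, $\nu\{I^*\}\to\nu_0\{I^*\}>0$ as $\gamma\to0$. For small $\gamma$ we may therefore relay on band $m$ in a fraction $r_m/s_m$ of all slots, each of which has idle set $I^*$. Every other idle band is used for secondary packets. The throughput is
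\[
T_0+r_m\big(\bar\beta/p_m-\delta_m/s_m\big)>T_0.
\]

For supermodular $f$, Lemma~\ref{lem:mono} shows that we can take $z=0$. A sensing protocol admits only when all bands were idle in the previous slot and only band $m$ is busy now. Such admissions have type $(m,0)$, so the same argument applies.

For submodular $f$, we have $\beta^0_m(z;f)\le f(\{m\})$. Equality is approached when $z_m=0$ and all other $z_j$ tend to infinity. Let a sensing protocol admit on band $m$, with probability $\gamma$, only when two conditions hold. Band $m$ was idle in the previous slot, and every other band has had a failed transmission in each of the last $n+1$ slots. This event has positive probability and implies $z_m=0$. It is independent of the arrivals to queues $j\ne m$ in the last $n$ slots, and $z_j$ is at least the number of those arrivals. Hence the mean of $\beta^0_m(z;f)$ over admissions tends to $f(\{m\})$ as $n\to\infty$, uniformly in $\gamma$. Use this mean as $\bar\beta$ in the argument above.
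\end{proof}

For $M=1$ and $f(\{1\})>0$, condition \eqref{eq:thr} is the classical $s_1>p_1$. With more bands, a much weaker relay can help. It spends idle slots of low value to create idle slots of high value.

\subsection{Last-Packet Protocols}
We consider two cases:
\begin{enumerate}
\item[(a)] $f$ is supermodular, and the reference is $i=0$;
\item[(b)] $G_\theta$ is submodular for all $\theta\ge0$, and the reference is $i=1$.
\end{enumerate}
In case (a), every $G_\theta$ is supermodular. Indeed, if $A$ and $B$ attain the maxima for $I$ and $J$, then $A\cup B$ and $A\cap B$ are feasible for $I\cup J$ and $I\cap J$. This case includes $f(A)=F(W(A))$ with $F$ convex.

Case (b) includes every submodular $f$ when $M=2$, because then $G_\theta(\{1,2\})\le G_\theta(\{1\})+G_\theta(\{2\})$. It also includes every concave function of $|A|$. For such a rule, $G_\theta(I)$ is the value of an assignment problem: band $m$ is matched either to a private position of weight $\theta_m$, or to a shared position whose weight is an increment of $f$. The value of an assignment problem is submodular in the set of items on one side \cite{shapley}.

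Call a slot \emph{$m$-isolated} if all bands were idle in the previous slot and only band $m$ is busy now. The packet sent in such a slot is the only one in the primary network. A \emph{last-packet protocol} follows the reference system, with one exception. When a packet is offered in an $m$-isolated slot, it deviates with probability $\gamma_m$. This is a sensing protocol with one slot of memory.

For $\epsilon\in\mathbb{R}_+^M$, define a signed measure $\nu_\epsilon$ and a vector $r(\epsilon)$ by
\begin{align*}
\nu_\epsilon(\varphi)&=\nu_i(\varphi)+\sigma\sum_m\epsilon_m\beta^i_m(0;\varphi),\\
r_m(\epsilon)&=p_m(\pi_{i,m}+\sigma\epsilon_m-\pi_{0,m}).
\end{align*}
Put $c_m=\lambda_m(1-p_m)h_m\prod_{j\ne m}(1-\lambda_j)$, and consider
\begin{equation}\label{eq:LP}
\begin{split}
\max_{\epsilon\ge0}\ &\Phi(\nu_\epsilon,r(\epsilon))\\
\text{s.t. }&\mu_m\epsilon_m\le c_m\,\nu_\epsilon\{[M]\},\quad m\in[M].
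\end{split}
\end{equation}
This is a finite linear program in $(\epsilon,\xi)$.

\begin{theorem}\label{th:last}
Assume case (a) or (b). Suppose that \eqref{eq:LP} has an optimal solution at which its $M$ displayed constraints are strict. Then $T^*$ equals the value of \eqref{eq:LP}, and a last-packet protocol attains it. In case (a), the hypothesis holds whenever
\begin{equation}\label{eq:weak}
s_m<c_m\prod_{j=1}^M\pi_{0,j}\quad\text{for all }m.
\end{equation}
\end{theorem}
\begin{proof}
\emph{Achievability.} Let $\epsilon\ge0$ satisfy the displayed constraints. Then $\nu_\epsilon\{[M]\}>0$, since otherwise $\epsilon=0$, while $\nu_i\{[M]\}>0$. Run the last-packet protocol with
\[
\gamma_m=\frac{\mu_m\epsilon_m}{c_m\nu_\epsilon\{[M]\}}\in[0,1].
\]
Let $\epsilon'$ be the vector in \eqref{eq:eps} for this protocol. All its deviations have $z=0$, so Lemma~\ref{lem:id} shows that its idle law is $\nu_{\epsilon'}$. Counting isolated slots gives $\mu_m\epsilon'_m=\gamma_mc_m\nu_{\epsilon'}\{[M]\}$. Thus $\epsilon'=\zeta\epsilon$, where $\zeta=\nu_{\epsilon'}\{[M]\}/\nu_\epsilon\{[M]\}$. Since $\nu_\epsilon$ is affine in $\epsilon$,
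\[
\zeta\nu_\epsilon\{[M]\}=(1-\zeta)\nu_i\{[M]\}+\zeta\nu_\epsilon\{[M]\}.
\]
This forces $\zeta=1$. So $\nu_\epsilon$ is a probability law, the protocol realizes $(\nu_\epsilon,r(\epsilon))$, and every finite value of the objective in \eqref{eq:LP} is achievable.

\emph{Converse.} For all $\epsilon\ge0$, define
\[
\Psi(\epsilon)=\inf_{\theta\ge0}\Big\{\nu_\epsilon(G_\theta)-\sum_m\frac{\theta_mr_m(\epsilon)}{s_m}\Big\}.
\]
This function is concave, and it equals the objective of \eqref{eq:LP} wherever the displayed constraints hold.

Take any admissible protocol, and define $\epsilon$ by \eqref{eq:eps}. Then $r=r(\epsilon)$ by \eqref{eq:flow}. In both cases, Lemma~\ref{lem:mono} gives
\[
\sigma\beta^i_m(z;G_\theta)\le\sigma\beta^i_m(0;G_\theta).
\]
Hence $\nu(G_\theta)\le\nu_\epsilon(G_\theta)$ by Lemma~\ref{lem:id}. By \eqref{eq:dual}, the throughput is at most $\Psi(\epsilon)$. An optimal solution with strict constraints is a local maximum of $\Psi$ on $\mathbb{R}_+^M$. By concavity it is a global maximum.

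Finally, consider case (a). The point $\epsilon=0$ is feasible, and every feasible point has $p_m\epsilon_m=r_m\le s_m$. So an optimal solution exists. Also $\nu_\epsilon\{[M]\}\ge\prod_j\pi_{0,j}$, because the indicator of $I=[M]$ is nondecreasing. Condition \eqref{eq:weak} therefore makes all the displayed constraints strict.
\end{proof}

\subsection{Two Symmetric Primary Users}
Let $M=2$ with identical users, and drop the band index. Write $f_1=f(\{1\})=f(\{2\})$, $f_2=f(\{1,2\})$ and $\pi_0=1-\lambda/p$. With $u=\lambda(1-p)$, $d=p(1-\lambda)$ and $k_t$ as in \eqref{eq:k}, define
\begin{equation}\label{eq:b2}
\beta=(1-\lambda)\Big[1-\frac{u}{2d}+\frac{ud}{2}\sum_{t\ge0}k_t^2\Big].
\end{equation}
Also put
\[
\theta^*=\frac{\beta f_2}{p/s+2\beta-1},\qquad
\epsilon^*=\frac{\pi_0(1-\pi_0)}{p/s+2\beta-1}.
\]

\begin{theorem}\label{th:two}
If $f_2>2f_1$ and $s<p$, then
\begin{equation}\label{eq:T2}
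T^*\le f_2\pi_0^2+2\pi_0(1-\pi_0)\max\{f_1,\theta^*\}.
\end{equation}
Equality holds if $\theta^*\le f_1$, or if
\begin{equation}\label{eq:c2}
p\epsilon^*\le\lambda(1-\lambda)(1-p)h\,(\pi_0^2+2\beta\epsilon^*).
\end{equation}
When $\lambda=1-p$,
\begin{equation}\label{eq:ell}
\begin{split}
\beta&=p\Big[\frac12-\frac{\lambda^2}{2p^2}+\frac{2(H-1)}{\rho^2}\Big],\\
H&=\frac2\pi\big[2E(\rho)-(1-\rho^2)K(\rho)\big],
\end{split}
\end{equation}
where $K$ and $E$ are the complete elliptic integrals of the first and second kinds, with modulus $\rho=4\lambda p$.
\end{theorem}
\begin{proof}
Start system $0$ from $e_1$. By \eqref{eq:w}, band $2$ is idle in slot $\tau$ with probability $(1-\lambda)d\sum_tk_tw_t$. Also by \eqref{eq:w},
\[
2uk_tw_t=w_t^2-w_{t+1}^2+u^2k_t^2.
\]
Summing over $t$ shows that this probability is $\beta$.

Take $\theta_1=\theta_2=\max\{f_1,\theta^*\}$ and call this number $\theta$. It lies in $[f_1,f_2/2]$, because $s<p$. Then $G_\theta(\{m\})=\theta$ and $G_\theta(\{1,2\})=f_2$, so $G_\theta$ is supermodular. Moreover,
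\[
\beta^0_m(0;G_\theta)=(1-\beta)\theta+\beta(f_2-\theta)\le\theta p/s,
\]
since $\theta\ge\theta^*$. By \eqref{eq:dual} and Lemmas~\ref{lem:id} and~\ref{lem:mono}, $T^*\le\nu_0(G_\theta)$. This is \eqref{eq:T2}.

If $\theta^*\le f_1$, the bound equals $T_0$. Otherwise, \eqref{eq:c2} says that a last-packet protocol realizes $\epsilon=(\epsilon^*,\epsilon^*)$. For this protocol, $\nu\{\{1,2\}\}=\pi_0^2+2\beta\epsilon^*$ and
\[
\nu\{\{m\}\}=\pi_0(1-\pi_0)+(1-2\beta)\epsilon^*=r_m/s.
\]
Relaying whenever exactly one band is idle, and merging whenever both are idle, attains the bound.

If $\lambda=1-p$, then $u=\lambda^2$, $d=p^2$ and $1-u-d=2\lambda p$. Touchard's identity $\sum_n\binom t{2n}C_n2^{t-2n}=C_{t+1}$ turns \eqref{eq:k} into $k_t=(\lambda p)^tC_{t+1}$. The Gauss--Kummer series for the perimeter of an ellipse is $H=\sum_{n\ge0}\binom{1/2}{n}^2\rho^{2n}$. Since $|\binom{1/2}{n+1}|=C_n/2^{2n+1}$,
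\[
ud\sum_{t\ge0}k_t^2=\sum_{n\ge1}C_n^2(\rho/4)^{2n}=\frac{4(H-1)}{\rho^2}-1.
\]
Substitution in \eqref{eq:b2} gives \eqref{eq:ell}.
\end{proof}

We use the following theorem of Chudnovsky \cite{chud}. For a Weierstrass elliptic function with algebraic invariants, a nonzero period $\omega$ and its quasi-period $\eta$, the numbers $\pi/\omega$ and $\eta/\omega$ are algebraically independent. In Legendre's notation, it implies that $K(\rho)/\pi$ and $E(\rho)/\pi$ are algebraically independent for algebraic $\rho\in(0,1)$.

\begin{corollary}\label{cor:trans}
Fix rational parameters with $p>1/2$, $s<p$ and $f_2>2f_1$. Suppose that at $\lambda=1-p$ we have $\theta^*>f_1$ and strict inequality in \eqref{eq:c2}. Then $T^*$ is transcendental at this load. Moreover, for these fixed channels, the stability region is not a semialgebraic set.
\end{corollary}
Section~\ref{sec:num} gives such parameters for the Rayleigh rule \eqref{eq:ray}.
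\begin{proof}
By Chudnovsky's theorem, $H$ is transcendental, and hence so is $\beta(1-p)$. For $\lambda$ near $1-p$, Theorem~\ref{th:two} expresses $T^*$ as a fractional linear function of $\beta$, with coefficients rational in $\lambda$. This function is invertible because $s\ne p$. The first claim follows.

Suppose that the region is semialgebraic. Then so is $\lambda\mapsto T^*(\lambda,\lambda)$. Hence there is a nonzero real polynomial $P$ with $P(\lambda,\beta(\lambda))=0$ on some interval.

Let $X,X'$ be independent with the semicircle law on $[-2,2]$, whose even moments are the $C_n$. Put $b=1-u-d$ and $v=\sqrt{ud}$. By \eqref{eq:k}, $k_t=\E(b+vX)^t$. Since $b>0$ and $b+2v=1-(\sqrt d-\sqrt u)^2<1$,
\[
\sum_tk_t^2=\E\frac1{1-(b+vX)(b+vX')}.
\]
The right side is even in $v$. It is therefore analytic in $\lambda$ on $(0,p)$ and near $\lambda=0$, where $b=1-p$ and $v=0$. Its Taylor coefficients at $\lambda=0$ are rational. The same holds for $\beta$.

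So $P(\lambda,\beta(\lambda))$ vanishes on $[0,p)$. This condition is a homogeneous linear system in the coefficients of $P$, with rational entries. We may therefore take $P$ to have rational coefficients. After dividing by a power of $\lambda-1+p$, we may also assume that $P(1-p,\cdot)$ is not the zero polynomial. Then $\beta(1-p)$ is algebraic, a contradiction.
\end{proof}

By the Tarski--Seidenberg theorem, any program with finitely many variables and polynomial or rational constraints describes a semialgebraic set. The program of \cite{source} is of this kind. Thus neither it nor any finite refinement of the same kind gives the stability region in general.

\subsection{Many Primary Users}
Let $f(A)=F(W(A))$, where $F$ is nondecreasing and $L$-Lipschitz on $[0,W([M])]$. This includes \eqref{eq:ray}. Put $\kappa_m=p_m/s_m-1$. Let $a_m$ be the fraction of slots with $m\in A(t)$. By \eqref{eq:flow}, the relaying constraint $r_m\le s_m(x_m-a_m)$ reads
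\begin{equation}\label{eq:budget}
a_m+\kappa_mx_m\le(1+\kappa_m)\pi_{0,m}.
\end{equation}
Define the compact set
\[
\mathcal K=\{(x,a):\pi_{0,m}\le x_m\le\pi_{1,m},\ 0\le a_m\le x_m\ \forall m\}.
\]
Let $T_{\rm fl}$ be the maximum of $\E F(\sum_mW_ma_m)$ over all laws of $(x,a)$ on $\mathcal K$ that satisfy \eqref{eq:budget} in expectation for every $m$. This program involves no queueing dynamics.

\begin{theorem}\label{th:many}
For such $f$ and all link parameters,
\[
|T^*-T_{\rm fl}|\le\mathcal E:=\frac L4\Big(\sum_mW_m^2\Big)^{1/2}.
\]
A throughput of at least $T_{\rm fl}-\mathcal E$ is attained by time sharing among at most $M+1$ static protocols.
\end{theorem}
\begin{proof}
We use one elementary bound. If $Y$ is a sum of independent variables with values in $\{0,W_m\}$, then
\begin{equation}\label{eq:var}
\E(Y-\E Y)^+=\E(\E Y-Y)^+\le\tfrac12\sqrt{\operatorname{Var}Y}\le\mathcal E/L.
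\end{equation}

\emph{Achievability.} By Carath\'eodory's theorem, some optimal law has finite support. A basic optimal solution on that support has at most $M+1$ atoms. To each atom $(x,a)$ associate a static protocol. It chooses $\alpha_m$ so that band $m$ is idle with probability $x_m$, and it puts each idle band in $A(t)$ independently with probability $a_m/x_m$. By \eqref{eq:var}, its stationary throughput is at least $F(\sum_mW_ma_m)-\mathcal E$.

Cycle through these protocols in the prescribed proportions, with the $n$th cycle of length $n$. By \eqref{eq:sand}, the backlogs at the starts of the phases form a tight family. Hence the time averages converge in $L^1$ to the prescribed mixture. By \eqref{eq:budget}, the net input of each relaying queue has a nonpositive limiting rate. Its increments are bounded, so the queue is stable.

\emph{Converse.} Fix $\theta\ge0$ and put $C=\sum_m\theta_m(1+\kappa_m)\pi_{0,m}$. By \eqref{eq:budget}, the throughput is at most $C$ plus the time average of the mean of
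\begin{equation}\label{eq:lag}
F(W(A))-\sum_m\theta_m\big(\ind\{m\in A\}+\kappa_m\ind\{m\in I\}\big).
\end{equation}
Let $B(t)$ consist of the bands of $I_0(t)$ with $\kappa_m>0$ and the bands of $I_1(t)$ with $\kappa_m\le0$. Let $b_m$ be the stationary probability that $m\in B(t)$. Give band $m$ the price $\theta_m$ if $m\in B(t)$, and the price $\theta_m(1+\kappa_m)$ if $m\in I_1(t)\setminus B(t)$. By \eqref{eq:sand}, the sum in \eqref{eq:lag} is at least $\sum_{m\in B(t)}\theta_m\kappa_m$ plus the total price of $A$.

Let $Y_t(\eta)$ be the total width of the bands in $I_1(t)$ whose price per unit width is at most $\eta$. Let $\bar Y(\eta)$ be its limiting mean. The price of $A$ is at least
\begin{multline*}
\int_0^L(W(A)-Y_t(\eta))^+d\eta\\
\ge\int_0^L(W(A)-\bar Y(\eta))^+d\eta-\int_0^L(Y_t(\eta)-\bar Y(\eta))^+d\eta.
\end{multline*}
The bands of the reference systems are independent. By \eqref{eq:var}, the last integral has limiting mean at most $\mathcal E$. Therefore
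\begin{multline}\label{eq:up}
T^*-\mathcal E\le C-\sum_m\theta_m\kappa_mb_m\\
+\max_w\Big[F(w)-\int_0^L(w-\bar Y(\eta))^+d\eta\Big].
\end{multline}
Since $F$ is $L$-Lipschitz, the maximum is attained at some $w\le\bar Y(L)$.

Now let band $m$ supply the width $W_mb_m$ at unit price $\theta_m/W_m$, and a further $W_m(\pi_{1,m}-b_m)$ at unit price $\theta_m(1+\kappa_m)/W_m$. Buying the width $w$ in order of increasing price costs exactly the integral in \eqref{eq:up}. Let $W_ma_m$ be the amount bought from band $m$, and set $x_m=\max\{a_m,b_m\}$. Then $(x,a)\in\mathcal K$, and the right side of \eqref{eq:up} equals
\[
C+F\Big(\sum_mW_ma_m\Big)-\sum_m\theta_m(a_m+\kappa_mx_m).
\]
This is at most the Lagrange dual function of the program defining $T_{\rm fl}$. That program is linear in the law, and it is strictly feasible at $x_m=\pi_{0,m}$, $a_m=0$. Minimizing over $\theta$ gives $T^*-\mathcal E\le T_{\rm fl}$.
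\end{proof}

For $M$ equal bands of total width $W$, the error is $LW/(4\sqrt M)$. Time sharing matters even for two bands.

\begin{proposition}\label{prop:gap}
For two symmetric users with $s=p/2$, every admissible static protocol has throughput at most $4\pi_0(\pi_0f_2+f_1)$, whereas
\[
T^*\ge\frac{f_2\pi_0\pi_1}{1+\pi_1},\qquad\pi_1=1-\lambda/q.
\]
For fixed $p$ and $h$, the ratio of the best static throughput to $T^*$ thus tends to zero as $\lambda\uparrow p$ and $f_1/f_2\to0$.
\end{proposition}
\begin{proof}
Here $\kappa_m=1$, so \eqref{eq:budget} gives $x_m\le2\pi_0$. Under a static protocol the bands are independent, which gives the first bound.

For the second, alternate between systems $0$ and $1$ in phases of growing length. Use system $1$ for a fraction $\omega=\pi_0/(\pi_1+\pi_1^2)$ of the time. Send secondary packets only when system $1$ is in use and both bands are idle. Then $a_m=\omega\pi_1^2$ and $x_m=\pi_0+\omega(\pi_1-\pi_0)$. These satisfy \eqref{eq:budget}, and the throughput is $f_2\omega\pi_1^2$.
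\end{proof}

\section{Numerical Results}\label{sec:num}
The values in this section are evaluations of the formulas above.

The first example of \cite{source} has $f_1=0.8635$ and $f_2=0.9358$, a submodular rule. By Theorem~\ref{th:threshold}, relaying pays exactly when $s_m/p_m>0.0838$ for some $m$. The ratios in that example are $0.25$ and $0.6$. So relaying pays although both relay links are worse than the direct links.

Next take two copies of the second primary user of that example, with $\lambda=0.2$, $p=0.5$ and $h=0.6$, and lower $s$ to $0.25$. Theorem~\ref{th:last} applies in case (b), with $\epsilon_m=0.01545$ and multipliers $\theta_m=0.152$. It gives $T^*=0.8038$. No admission gives $0.7514$, full admission gives $0.7771$, and the best common admission probability gives $0.8029$. The converse thus shows that the protocol of \cite{source} is nearly optimal here.

For Corollary~\ref{cor:trans}, take $p=4/5$, $\lambda=1/5$, $h=3/5$ and $s=1/20$. Let $f_2=4/5$, at a spectral efficiency of $4$ bits/s/Hz on the merged band. Then \eqref{eq:ray} gives $f_1=f_2^{17}=0.0225$. We find $\beta=0.7865$ and $\theta^*=0.0380>f_1$. The two sides of \eqref{eq:c2} are $0.0091$ and $0.0111$. Hence $T^*=0.4642\ldots$ is transcendental, while $T_0=0.4584$. With the other parameters fixed, relaying pays exactly when $s>0.0292\ldots$, although the direct link succeeds with probability $0.8$.

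Finally, take $p=0.5$, $h=0.6$, $s=0.25$ and $\lambda=0.495$. Let $f_2=0.8$ at $6$ bits/s/Hz, so that $f_1=f_2^{65}$. By Proposition~\ref{prop:gap}, static protocols attain at most $3.3\times10^{-4}$, while $T^*\ge2.2\times10^{-3}$.

\section{Conclusion}\label{sec:conc}
We have studied multi-band cooperative cognitive radio over all causal protocols, for primary users that are stable without help. The threshold at which relaying pays is determined for every number of bands and every monotone merging rule. Full admission is optimal when no relay link is worse than its direct link. Last-packet protocols are optimal for supermodular merging with sufficiently weak relay links. Time sharing is asymptotically optimal for narrow bands and Lipschitz merging rules. The exact throughput for few bands and intermediate relay links remains open. By Corollary~\ref{cor:trans}, a description valid for all parameters cannot be a finite algebraic program.

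\end{document}
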